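# A Short Proof That Relatedness Equals Connectedness

Claude

*Autonomous unpublished manuscript*

*Abstract*—Geiger and Heckerman proved that, in a strictly positive distribution of binary variables, two variables are probabilistically unrelated exactly when they are disconnected in a minimal Bayesian network. They conjectured that neither restriction is needed. We give a short, elementary proof that covers every distribution of finitely many variables with finite domains, and so establishes both the theorem and the conjecture in that setting. We write unrelatedness as one polynomial identity, and then enlarge the two sets of variables in that identity, one variable at a time, until they contain all the variables.

*Index Terms*—Bayesian networks, conditional independence, network polynomial.

## I. INTRODUCTION

A Bayesian network displays a joint distribution as a graph. A reader of the graph expects two nodes to be connected when their variables bear on each other in some context. Geiger and Heckerman [7] made this expectation precise. They call two variables *unrelated* if the two remain independent whenever each of the other variables is confined to a subset of its values. Their main result [7, Theorem 7] says that, for strictly positive binary distributions, two variables are unrelated if and only if they are disconnected in a minimal Bayesian network.

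The difficulty appears as soon as one goes beyond three variables. Suppose that $x$ and $y$ are independent, both marginally and given a binary variable $z$. A classical fact [3], [8], called property B in [7], says that $z$ can then be placed on one side: either $\{x,z\}$ is independent of $y$, or $x$ is independent of $\{y,z\}$. When further variables are present, this fact applies in each of their contexts. It does not say, however, that $z$ can be placed on the *same* side in all of them.

The proof in [7] meets this difficulty by an induction that produces three partitions of the variables. An appendix of some forty numbered formulas then reconciles the partitions by studying their eight intersections, dividing by probabilities along the way. The earlier treatments [5], [6] rest on the same three-partition property, and we know of no other published proof.

In this paper we prove property B with polynomials in place of probabilities. A product of two polynomials is zero only if one of them is identically zero, so a single choice of side serves every context. The hard direction of the theorem thereby reduces to two short lemmas. We need neither the three-partition property, nor $d$-separation, nor unique factorization of polynomials. Zero probabilities and larger finite domains require no separate treatment.

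Several ingredients come from earlier work. The polynomial is Darwiche's network polynomial [2]. The expression in Lemma 3 is a version, for sets of many-valued variables, of the commutator of Shpilka and Volkovich [10], also known as the Rayleigh difference [1], [12]. The commutator of a multilinear polynomial vanishes exactly when the two indeterminates concerned, assumed to occur in it, lie in different factors [10]. Volkovich [11, Lemma 2.10] combines this criterion with interpolation at three points. These are the closest algebraic precedents we know, and the binary case could also be assembled from them. The need to choose one side consistently also arises in a lemma of Popescu and Rohrlich on entangled states [9], whose proof Gachechiladze and Gühne [4] completed by an induction with several cases. None of these results is assumed below.

Section II fixes the notation, and Section III characterizes connectedness. Section IV turns unrelatedness into a polynomial identity, from which Section V proves the equivalence. The Appendix recovers the three-partition property as a consequence.

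## II. BAYESIAN NETWORKS AND INDEPENDENCE

Throughout, $U$ is a finite set of variables, each $u\in U$ has a finite domain $d(u)$, and $p$ is an arbitrary joint distribution of $U$. For $X\subseteq U$, the marginal $p(X)$ is regarded as a function of the values of $X$. For disjoint sets $X,Y$ and an event $E$, we write $X\perp Y\mid E$ if

$$p(X,Y,E)\,p(E)=p(X,E)\,p(Y,E)$$

for all values of $X$ and $Y$. This holds trivially if $p(E)=0$. When $E$ is the sure event we write $X\perp Y$. If $p(X,Y)$ is a function of $X$ times a function of $Y$, then summing over each set in turn shows that $X\perp Y$.

*Definition [8]:* Order the variables as $u_1,\dots,u_n$, and for each $i$ choose $C_i\subseteq\{u_1,\dots,u_{i-1}\}$ such that

$$p(u_i\mid u_1,\dots,u_{i-1})=p(u_i\mid C_i)\quad\text{whenever }p(u_1,\dots,u_{i-1})>0. \tag{1}$$

The graph with a link from each member of $C_i$ to $u_i$ is a *Bayesian network* of $p$. It is *minimal* if no $C_i$ can be replaced in (1) by a proper subset. Two nodes are *connected* if a path joins them when directions are ignored, and are *disconnected* otherwise.

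Every ordering yields at least one minimal network. With undefined conditional probabilities set to zero, every Bayesian network of $p$ satisfies

$$p(u_1,\dots,u_n)=\prod_i p(u_i\mid C_i). \tag{2}$$

Where the left side is positive, this is the chain rule together with (1). Elsewhere, the first $i$ with $p(u_1,\dots,u_i)=0$ contributes a zero factor.

## III. CONNECTEDNESS IN TERMS OF FACTORIZATION

The following lemma is all that we need to know about the graph. Its content is that of [7, Section III], but it can be read directly from (1) and (2).

*Lemma 1:* Let $D$ be a minimal Bayesian network of $p$, let $A\subseteq U$, and let $B=U\setminus A$. Then $A\perp B$ if and only if no link of $D$ joins $A$ and $B$.

*Proof:* If no link joins $A$ and $B$, then (2) expresses $p$ as a function of $A$ times a function of $B$.

Conversely, suppose that $A\perp B$, and let $u_i\in A$. Wherever $p(C_i)>0$,

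$$p(u_i\mid C_i)=\frac{p(u_i,C_i\cap A)\,p(C_i\cap B)}{p(C_i\cap A)\,p(C_i\cap B)}=p(u_i\mid C_i\cap A).$$

So $C_i\cap A$ also satisfies (1), and minimality gives $C_i\subseteq A$. In the same way, $u_i\in B$ implies $C_i\subseteq B$. ∎

## IV. RELATEDNESS IN TERMS OF A POLYNOMIAL

*Definition:* A *context* on $S\subseteq U$ is an event of the form "$u\in V_u$ for every $u\in S$," where $V_u\subseteq d(u)$. Disjoint sets $X,Y\subseteq U$ are *unrelated* if $X\perp Y\mid E$ for every context $E$ on $U\setminus(X\cup Y)$.

The choice $V_u=d(u)$ leaves $u$ unobserved. Thus, for single variables $x$ and $y$, this is the definition of [7]. When all variables are binary, it asks that $x$ and $y$ be independent given any assignment to any subset of the others.

*Lemma 2:* If $A\perp U\setminus A$, then any sets $X\subseteq A$ and $Y\subseteq U\setminus A$ are unrelated.

*Proof:* A context $E$ on $U\setminus(X\cup Y)$ is the conjunction of a context $E'$ on variables in $A$ and a context $E''$ on variables outside $A$. If $p(E)>0$, then $p(X,Y\mid E)=p(X\mid E')\,p(Y\mid E'')$, which is a function of $X$ times a function of $Y$. ∎

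For the converse, introduce an indeterminate $t_{u,v}$ for each value $v$ of each variable $u$, and let $t_u$ be the vector $(t_{u,v})_{v\in d(u)}$. The network polynomial of $p$ is

$$F=\sum_{v_1,\dots,v_n}p(u_1=v_1,\dots,u_n=v_n)\;t_{u_1,v_1}\cdots t_{u_n,v_n}.$$

For $S\subseteq U$, let $F_S$ be the result of substituting the all-ones vector $\mathbf 1$ for $t_u$, for every $u\in S$. This sums out the variables in $S$, so $F_S$ is the network polynomial of the marginal $p(U\setminus S)$. In particular $F_U=1$, and $F_S$ is a linear form in $t_u$ for each $u\notin S$.

*Lemma 3:* If $X$ and $Y$ are unrelated, then

$$F\,F_{X\cup Y}=F_X\,F_Y. \tag{3}$$

*Proof:* Let $\Delta=F\,F_{X\cup Y}-F_XF_Y$. First let each $t_u$ be a 0–1 vector, that is, the indicator of a set $V_u\subseteq d(u)$. These sets define contexts $E_X$, $E_Y$, and $E$ on $X$, $Y$, and the remaining variables, respectively. Since $X\perp Y\mid E$,

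$$\Delta=p(E_X,E_Y,E)\,p(E)-p(E_Y,E)\,p(E_X,E)=0.$$

As a function of any one vector $t_u$, with the others fixed, $\Delta$ is a linear form if $u\in X\cup Y$ and a quadratic form otherwise. Such a form is zero if it vanishes on all 0–1 vectors. Indeed, the unit vectors show that its linear or square terms vanish, and sums of two unit vectors then show that its mixed terms vanish. We may therefore lift the 0–1 restriction from the vectors $t_u$ one at a time. Hence $\Delta$ vanishes at every real point, and is the zero polynomial. ∎

## V. PROOF OF THE EQUIVALENCE

The next lemma is the polynomial form of property B.

*Lemma 4:* Suppose that disjoint sets $X,Y$ satisfy (3), and let $z\in U\setminus(X\cup Y)$. Then (3) holds for the pair $X\cup\{z\},\,Y$ or for the pair $X,\,Y\cup\{z\}$.

*Proof:* Write $a,b,c,d$ for $F,F_X,F_Y,F_{X\cup Y}$, so that (3) reads $ad=bc$. Let a prime denote substitution of $\mathbf 1$ for $t_z$. We must show that $ad'=b'c$ or $ad'=bc'$.

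Each of $a,b,c,d$ is a linear form in $t_z$. Substituting $\mathbf 1$ and $t_z+\mathbf 1$ for $t_z$ in $ad=bc$ therefore gives, respectively,

$$a'd'=b'c'\qquad\text{and}\qquad(a+a')(d+d')=(b+b')(c+c').$$

By subtraction, $ad'+a'd=bc'+b'c$. Consequently,

$$\begin{aligned}(ad'-b'c)(ad'-bc')&=(ad')^2-ad'(bc'+b'c)+(bc)(b'c')\\&=(ad')^2-ad'(ad'+a'd)+(ad)(a'd')=0.\end{aligned}$$

A product of nonzero real polynomials is nonzero, so one of the two factors is zero. ∎

*Theorem 5:* Let $p$ be any distribution of a finite set $U$ of variables with finite domains, and let $D$ be any minimal Bayesian network of $p$. For disjoint $X,Y\subseteq U$, the following are equivalent.

1. $X$ and $Y$ are unrelated.
2. $U$ is the disjoint union of sets $A\supseteq X$ and $B\supseteq Y$ with $A\perp B$.
3. No node of $X$ is connected in $D$ to a node of $Y$.

*Proof:* Assume statement 1. By Lemma 3, the pair $X,Y$ satisfies (3). By Lemma 4, we can add the remaining variables one at a time, each to one of the two sets, while preserving (3). We end with complementary sets $A\supseteq X$ and $B\supseteq Y$. Since $F_U=1$, identity (3) now reads $F=F_AF_B$. Comparing coefficients gives $p(U)=p(B)\,p(A)$, which is statement 2.

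Statement 2 implies statement 1 by Lemma 2, and implies statement 3 by Lemma 1. Finally, assume statement 3, and let $A$ consist of $X$ and all nodes connected to it. Then $Y\subseteq U\setminus A$ and no link joins $A$ and $U\setminus A$, so Lemma 1 gives statement 2. ∎

Statement 1 does not involve $D$. Hence two variables are unrelated if and only if they are disconnected in some minimal network, and also if and only if they are disconnected in every one. For strictly positive binary distributions this is [7, Theorem 7]. For arbitrary distributions on finite domains it is the equivalence conjectured there.

The proof of Lemma 3 needs only vectors with one or two entries equal to 1. To verify unrelatedness, it therefore suffices to check the contexts that confine every remaining variable to one or two values. This extends [7, Theorem 5] from three variables to any finite number.

## VI. SUMMARY

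For finitely many variables with finite domains, relatedness coincides with connectedness in a minimal Bayesian network, whether or not the distribution is strictly positive. Unrelatedness implies identity (3). That identity survives the addition of any variable to a suitably chosen side, and it expresses independence once no variable is left.

## APPENDIX

The three-partition property [7, Theorems 6 and 8] was not used above. We now derive it from Theorem 5, under weaker assumptions than in [7].

*Theorem 6:* Let $U=W\cup\{e\}$, with $e\notin W$, be a finite set of variables with finite domains. Suppose that $e$ has exactly two values $e'$ and $e''$, both of positive probability. Let $\{X_1,X_2\}$, $\{Y_1,Y_2\}$, and $\{Z_1,Z_2\}$ be partitions of $W$ such that

$$X_1\perp X_2,\qquad Y_1\perp Y_2\mid e=e',\qquad Z_1\perp Z_2\mid e=e''.$$

Put $R_i=X_i\cap Y_i\cap Z_i$. Then $R_1\perp U\setminus R_1$ or $R_2\perp U\setminus R_2$.

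*Proof:* By Lemma 2, $R_1$ and $R_2$ are unrelated in each of $p(W)$, $p(W\mid e=e')$, and $p(W\mid e=e'')$. A context of positive probability either leaves $e$ free or fixes its value, so $R_1$ and $R_2$ are unrelated in $p(U)$. Theorem 5 gives complementary sets $A\supseteq R_1$ and $B\supseteq R_2$ with $A\perp B$. By symmetry, assume that $e\in B$.

Conditioning on $e$ then leaves $p(A)$ unchanged. Hence, under $p(A)$, each of $A\cap X_1$, $A\cap Y_1$, and $A\cap Z_1$ is independent of its complement in $A$. Take a minimal network of $p(A)$. By Lemma 1, no link joins any of these three sets to its complement, so the same holds for their intersection $R_1$. Lemma 1 now gives $R_1\perp A\setminus R_1$. Thus $p(U)=p(R_1)\,p(A\setminus R_1)\,p(B)$, and $R_1\perp U\setminus R_1$. ∎

It was conjectured in [5] that this property holds for binary distributions without strict positivity. Theorem 6 confirms this whenever both values of $e$ can occur.

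## REFERENCES

[1] A. Al Ahmadieh and C. Vinzant, "Determinantal representations and the image of the principal minor map," arXiv:2205.05267, 2022.

[2] A. Darwiche, "A differential approach to inference in Bayesian networks," *J. ACM*, vol. 50, pp. 280–305, 2003.

[3] A. P. Dawid, "Conditional independence in statistical theory," *J. Roy. Statist. Soc. B*, vol. 41, pp. 1–31, 1979.

[4] M. Gachechiladze and O. Gühne, "Completing the proof of 'Generic quantum nonlocality'," arXiv:1607.02948, 2016.

[5] D. Geiger and D. Heckerman, "Separable and transitive graphoids," in *Proc. 6th Conf. Uncertainty in Artificial Intelligence*, 1990; arXiv:1304.1145.

[6] D. Geiger and D. Heckerman, "Dependence and relevance: A probabilistic view," 1993; arXiv:1611.02126.

[7] D. Geiger and D. Heckerman, "Probabilistic relevance relations," *IEEE Trans. Syst., Man, Cybern. A*, vol. 28, no. 1, pp. 17–25, 1998.

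[8] J. Pearl, *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*. San Mateo, CA: Morgan Kaufmann, 1988.

[9] S. Popescu and D. Rohrlich, "Generic quantum nonlocality," *Phys. Lett. A*, vol. 166, pp. 293–297, 1992.

[10] A. Shpilka and I. Volkovich, "On the relation between polynomial identity testing and finding variable disjoint factors," Electronic Colloquium on Computational Complexity, Rep. TR10-036, 2010.

[11] I. Volkovich, "Characterizing arithmetic read-once formulae," arXiv:1408.1995, 2014.

[12] D. G. Wagner and Y. Wei, "A criterion for the half-plane property," arXiv:0709.1269, 2007.
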